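\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\m}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Necessary and sufficient conditions for the superlinear convergence\\ of Newton's method on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Newton's method converges superlinearly to a singularity of a vector field if the covariant derivative is continuous and nonsingular there. We replace both hypotheses by slow variation of the derivative along the geodesics leaving the singularity. This allows the derivative to vanish or to blow up, and under a scale-invariant growth bound it is necessary and sufficient for uniform superlinear convergence. For fields with H\"older continuous derivative in finite dimension, we prove that uniform superlinear convergence is equivalent to nonsingularity, with a sharp gap in the possible contraction factors. Uniformity is essential: we construct a polynomial field with singular derivative for which every Newton sequence starting near the singularity converges quadratically.
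\end{abstract}

\section{Introduction}

When the constraints of an optimization problem define a Riemannian manifold, its stationary points are the singularities, that is, the zeros, of a vector field $X$. Newton's method is the standard way to compute such points accurately; see \cite{AMS,Adler}. Its quadratic convergence under Lipschitz, analytic and majorant conditions on the covariant derivative $\nabla X$ is studied in \cite{FS,DPM,FSilva}, among many other works. Fernandes, Ferreira and Yuan \cite{FFY} showed that less is needed for a superlinear rate. Their theorem states that, on a complete finite-dimensional manifold, if $\nabla X$ is continuous and nonsingular at a singularity $p_*$, then the Newton sequences starting in a small ball around $p_*$ are well defined, remain in the ball and converge superlinearly. Their proof shows that the convergence is \emph{uniform}: the Newton mapping $N_X$ satisfies $d(N_X(p),p_*)=o(d(p,p_*))$.

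This theorem has been extended to retractions \cite{BFF}, to semismooth fields \cite{OF} and to inexact semismooth iterations \cite{DL}. Weigl and Schiela \cite{WS} treat mappings from Banach manifolds into vector bundles, which settles the question about infinite dimension raised in \cite{FFY}. They also give an affine covariant criterion that is stated directly in terms of the error of one step. The a priori theorems in these papers concern locally Lipschitz fields whose derivatives, classical or generalized, are uniformly invertible near $p_*$. The necessary and sufficient conditions of Kummer \cite[Chapter 10]{KK} and Manton \cite[Theorem 1]{Manton} also take such invertibility as a standing assumption. At singular roots in linear spaces, linear convergence on suitable domains is known under conditions on higher derivatives \cite{Reddien,DK,Griewank}. On the other hand, Yamagishi \cite{Yamagishi} found a Cantor family of complex curves on which the convergence to a multiple root in $\mathbb C^2$ is quadratic.

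We determine how far the hypotheses of \cite{FFY} can be relaxed without changing the method. Theorem~\ref{th:main} obtains the same conclusion with no assumption on $\nabla X(p_*)$, which need not exist, and with no bound on $\nabla X$ or its inverse. Under a growth condition that is automatic when these two are bounded, it characterizes uniform superlinear convergence and its order.

Theorem~\ref{th:gap} turns the result of \cite{FFY}, in its uniform form, into an equivalence. If $\nabla X$ is H\"older continuous at $p_*$ with exponent $\alpha$, then either $\nabla X(p_*)$ is nonsingular, or the contraction factor of $N_X$ is at least $\alpha/(1+\alpha)$. Nothing is assumed about higher derivatives, and both the constant and the class of moduli of continuity are optimal. Theorem~\ref{th:poly} shows that this converse is false sequence by sequence, even for polynomial fields and quadratic convergence. To our knowledge these three results are new.

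Two classical ideas are behind the proofs. The first theorem is an operator version of Karamata's theorem on integrals of slowly varying functions \cite[Sections 1.5 and 1.6]{BGT}, written in the affine covariant manner of Deuflhard and Heindl \cite{DH}. The second is suggested by the exponential decay of the residual along the continuous Newton flow; see \cite{Smale}.

Section 2 contains the geometric preliminaries. The convergence criterion is proved in Section 3, and the converse and its limits in Section 4. Section 5 lists what remains open.

\section{Basic definitions and auxiliary results}

In what follows $\m$ is a connected smooth Riemannian manifold modelled on a real Hilbert space, whose metric induces the Hilbert topology on each tangent space. It may have infinite dimension and need not be complete. We write $\|\cdot\|$, $d$ and $\nabla$ for the norm, the distance and the Levi-Civita connection. An operator is \emph{nonsingular} if it has a bounded inverse. The geometric facts recalled below can be found in \cite{Lang}.

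Fix $p_*\in\m$, let $H=T_{p_*}\m$, and denote the norm of $H$ by $|\cdot|$. Put
$$
r(p):=d(p,p_*),\qquad B_\delta:=\{p: r(p)<\delta\},\qquad B'_\delta:=B_\delta\setminus\{p_*\}.
$$
For some $\rho>0$, the map $\exp_{p_*}$ is a diffeomorphism from $\{|x|<\rho\}$ onto $B_\rho$, and $r(\exp_{p_*}x)=|x|$. All radii below are smaller than $\rho$. For $p=\exp_{p_*}x$, define the radial geodesic and the radial field by
$$
\gamma_p(t):=\exp_{p_*}(tx),\qquad \nu(p):=\gamma_p'(1).
$$
Then $\|\nu(p)\|=r(p)$, $\exp_p(-\nu(p))=p_*$ and $\nu(\gamma_p(t))=t\gamma_p'(t)$. By the Gauss lemma, $\nu$ is the gradient of $r^2/2$. Let $P_{p,t}$ be the parallel transport along $\gamma_p$ from $\gamma_p(t)$ to $p$. It is an isometry, and
\begin{equation}\label{eq:transport}
P_{p,t}\gamma_p'(t)=\nu(p),\qquad P_{p,t\tau}=P_{p,t}P_{\gamma_p(t),\tau},\qquad t,\tau\in[0,1].
\end{equation}

In \emph{normal coordinates} we identify $p$ with $x$, and tangent vectors with elements of $H$. Then $\nu(x)=x$, and the ratio of the norm of $T_x\m$ to $|\cdot|$ tends to $1$ uniformly as $x\to0$. Also
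\begin{equation}\label{eq:chart}
\nabla X(x)v=X'(x)v+\Gamma_x(v,X(x)),
\end{equation}
where the bilinear maps $\Gamma_x$ are uniformly bounded near $0$. By Gronwall's inequality, $P_{x,0}\to I$ in operator norm as $x\to0$.

If $X$ is differentiable near $p_*$, the continuity of $\nabla X$ at $p_*$ is measured by
\begin{equation}\label{eq:omega}
A(p):=P_{p,0}^{-1}\nabla X(p)P_{p,0},\qquad \omega(\tau):=\sup_{r(p)\le\tau}\|A(p)-\nabla X(p_*)\|.
\end{equation}
Thus $\nabla X$ is continuous at $p_*$ exactly when $\omega(\tau)\to0$ as $\tau\to0$.

To prove necessity we need to estimate the error after a step from both sides.

\begin{lemma}\label{le:exp}
For each $\varepsilon\in(0,1)$ there is $\delta>0$ such that, for $p\in B_\delta$ and $v\in T_p\m$ with $\|v\|<\delta$, the point $\exp_pv$ is defined and
$$
(1-\varepsilon)\|v+\nu(p)\|\le d(\exp_pv,p_*)\le(1+\varepsilon)\|v+\nu(p)\|.
$$
\end{lemma}
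\begin{proof}
In normal coordinates, $\Phi(x,v):=\exp_xv$ is smooth near $(0,0)$, with $\Phi(0,v)=v$ and $\Phi(x,-x)=0$. On a product of small balls we therefore have $\|D_v\Phi-I\|\le\varepsilon/2$. The mean value inequality on the segment from $-x$ to $v$ gives $|\Phi(x,v)-(v+x)|\le(\varepsilon/2)|v+x|$. The claim follows because $d(\exp_xv,p_*)=|\Phi(x,v)|$ and the ratio of the two norms tends to $1$.
\end{proof}

Radial fields will supply most of our examples.

\begin{lemma}\label{le:radial}
Let $\varphi$ be $C^1$ on an interval $(0,\delta)$, with $0<\varphi(\tau)\le\tau\varphi'(\tau)$, and let $X=\varphi(r)\nu/r$. For $p\ne p_*$ near $p_*$, the operator $\nabla X(p)$ is nonsingular and
$$
\nabla X(p)^{-1}X(p)=\frac{\varphi(r)}{r\varphi'(r)}\,\nu(p).
$$
Hence $\exp_p(-\nabla X(p)^{-1}X(p))$ is the point of $\gamma_p$ at distance $r-\varphi(r)/\varphi'(r)$ from $p_*$.
\end{lemma}
\begin{proof}
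With $L(\tau)=\varphi(\tau)/\tau$ we have $\nabla X\,v=L(r)\nabla_v\nu+L'(r)\langle\nu,v\rangle\nu/r$. The operator $\nabla\nu$ is self-adjoint, fixes $\nu$, and tends to $I$ by \eqref{eq:chart}. So $\nabla X$ acts as multiplication by $L+rL'=\varphi'>0$ on $\R\nu$, and as the nonsingular operator $L\nabla\nu$ on $\nu^\perp$.
\end{proof}

The last tool is a weak form of Ekeland's variational principle \cite{Ekeland}.

\begin{lemma}\label{le:ekeland}
Let $G\subset H$ be nonempty and closed, let $f:G\to\R$ be continuous and bounded above, and let $\varepsilon>0$. Then there is $x\in G$ with $f(x')\le f(x)+\varepsilon|x'-x|$ for all $x'\in G$.
\end{lemma}

\section{Superlinear convergence of Newton's method}

\emph{For the rest of the paper, $X$ is a continuous vector field on an open set $\Omega\ni p_*$, differentiable on $\Omega\setminus\{p_*\}$, with $X(p_*)=0$.} We call $X$ \emph{admissible} if $\nabla X(p)$ is nonsingular for all $p\neq p_*$ near $p_*$. This only says that the Newton step is defined there. For such $p$ put
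$$
s(p):=-\nabla X(p)^{-1}X(p),\qquad N_X(p):=\exp_ps(p),\qquad q(p):=\frac{\|s(p)+\nu(p)\|}{r(p)},
$$
where $N_X(p)$ is considered only if the exponential is defined. Set $N_X(p_*):=p_*$. Newton's method is
\begin{equation}\label{eq:NM}
p_{k+1}=N_X(p_k),\qquad k=0,1,\ldots.
\end{equation}
A sequence converges \emph{superlinearly} to $p_*$ if $r(p_{k+1})\le\varepsilon_kr(p_k)$ with $\varepsilon_k\to0$. This includes finite termination.

If $X$ is admissible and $\|s(p)\|\to0$ as $p\to p_*$, we define the \emph{contraction factor}
$$
Q(X):=\limsup_{p\to p_*}\frac{d(N_X(p),p_*)}{d(p,p_*)}.
$$
In all other cases we set $Q(X):=+\infty$. The requirement on $s(p)$ excludes long geodesics that happen to return near $p_*$. \emph{Uniform superlinear convergence} means $Q(X)=0$, and this is the property from which the theorem of \cite{FFY} is deduced.

\begin{lemma}\label{le:Q}
If $X$ is admissible, then $Q(X)=\limsup_{p\to p_*}q(p)$. If this number is finite, then
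\begin{equation}\label{eq:Nq}
d(N_X(p),p_*)=(1+o(1))\,q(p)\,r(p),\qquad p\to p_*.
\end{equation}
\end{lemma}
\begin{proof}
We have $\|s(p)\|\le(1+q(p))r(p)$. So $\|s(p)\|\to0$ whenever one of the two quantities is finite. Lemma~\ref{le:exp} then gives \eqref{eq:Nq}, and hence their equality.
\end{proof}

Since $\nabla X(p_*)$ may not exist, we compare the derivative at $p$ with the derivatives at the points between $p_*$ and $p$. For $t\in(0,1]$ define an operator on $T_p\m$ and a number by
$$
K(p,t):=\nabla X(p)^{-1}P_{p,t}\nabla X(\gamma_p(t))P_{p,t}^{-1},\qquad
\sigma(p,t):=\frac{\|K(p,t)\nu(p)-\nu(p)\|}{r(p)}.
$$
From \eqref{eq:transport} we get
\begin{equation}\label{eq:cocycle}
K(p,t\tau)=K(p,t)\,P_{p,t}K(\gamma_p(t),\tau)P_{p,t}^{-1}.
\end{equation}
We call an admissible field \emph{tempered} if there are $\delta>0$, $C\ge1$ and $\beta\in(0,1)$ such that
\begin{equation}\label{eq:tempered}
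\|K(p,t)\|\le Ct^{-\beta},\qquad p\in B'_\delta,\quad t\in(0,1].
\end{equation}
This holds whenever $\nabla X$ and its inverse are bounded near $p_*$. It can also be checked by comparing only points at comparable distances from $p_*$.

\begin{lemma}\label{le:doubling}
If $X$ is admissible and $\limsup_{p\to p_*}\sup_{1/2\le t\le1}\|K(p,t)\|<2$, then $X$ is tempered.
\end{lemma}
\begin{proof}
Choose $\beta\in(0,1)$ and $\delta$ so that the supremum is at most $2^\beta$ on $B'_\delta$. Write $t\in(0,1]$ as $2^{-j}\tau$, with $j\ge0$ an integer and $\tau\in(1/2,1]$. By \eqref{eq:cocycle}, $\|K(p,t)\|\le2^{\beta(j+1)}\le2t^{-\beta}$.
\end{proof}

For tempered fields, $q$ and $\sigma$ control each other.

\begin{lemma}\label{le:karamata}
Assume \eqref{eq:tempered}. For $p\in B'_\delta$ and $t\in(0,1]$,
\begin{equation}\label{eq:twosided}
q(p)\le\int_0^1\sigma(p,\tau)\,d\tau,\qquad
\sigma(p,t)\le\frac{3C}{\beta}\,t^{-\beta}\sup_{0<\tau\le1}q(\gamma_p(\tau)).
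\end{equation}
\end{lemma}
\begin{proof}
Fix $p$, and write $\gamma=\gamma_p$, $r=r(p)$ and $e=s+\nu$. The curve
$$
Y(t):=\nabla X(p)^{-1}P_{p,t}X(\gamma(t))\in T_p\m
$$
is differentiable on $(0,1]$, with $Y'(t)=K(p,t)\nu(p)$. By \eqref{eq:tempered} it is locally Lipschitz there, and $Y'$ is integrable. Continuity of $X$ gives $Y(t)\to0$ as $t\to0$, and $Y(1)=\nu(p)-e(p)$. Therefore
$$
e(p)=\int_0^1\big(\nu(p)-K(p,\tau)\nu(p)\big)\,d\tau,
$$
which proves the first inequality.

For the second, let $\bar q$ be the supremum in \eqref{eq:twosided}, which we may assume finite. By the definition of $e$,
$$
\nabla X(\gamma(t))\,e(\gamma(t))=t\,\nabla X(\gamma(t))\gamma'(t)-X(\gamma(t)).
$$
Applying $\nabla X(p)^{-1}P_{p,t}$ gives $K(p,t)P_{p,t}e(\gamma(t))=tK(p,t)\nu(p)-Y(t)$. Since $\|e(\gamma(t))\|\le\bar q\,tr$, we obtain
\begin{equation}\label{eq:Y1}
\|K(p,t)\nu(p)-Y(t)/t\|\le C\bar q\,r\,t^{-\beta}.
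\end{equation}
The vector on the left is $t\,(Y(t)/t)'$. Integration over $[t,1]$ yields
\begin{equation}\label{eq:Y2}
\|Y(t)/t-Y(1)\|\le C\bar q\,r\,t^{-\beta}/\beta .
\end{equation}
The second inequality follows by adding \eqref{eq:Y1}, \eqref{eq:Y2} and $\|Y(1)-\nu(p)\|\le\bar q\,r$.
\end{proof}

These lemmas give the convergence criterion.

\begin{theorem}\label{th:main}
Let $X$ be tempered. Then $Q(X)=0$ if and only if
\begin{equation}\label{eq:slow}
\lim_{p\to p_*}\sigma(p,t)=0\qquad\text{for every }t\in[1/2,1].
\end{equation}
In that case the following hold.
\begin{itemize}
\item[i)] For all sufficiently small $\delta>0$ and all $p_0\in B_\delta$, the sequence \eqref{eq:NM} is well defined, stays in $B_\delta$ and converges superlinearly to $p_*$.
\item[ii)] For $\alpha>0$, one has $d(N_X(p),p_*)=O(r(p)^{1+\alpha})$ if and only if $\int_0^1\sigma(p,t)\,dt=O(r(p)^\alpha)$.
\end{itemize}
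\end{theorem}
\begin{proof}
If $Q(X)=0$, then $q(p)\to0$ by Lemma~\ref{le:Q}, and the second inequality in \eqref{eq:twosided} gives \eqref{eq:slow}.

Conversely, assume \eqref{eq:slow}. Since $P_{p,t}^{-1}\nu(p)=\nu(\gamma_p(t))/t$, identity \eqref{eq:cocycle} implies
$$
\sigma(p,t\tau)\le\|K(p,t)\|\,\sigma(\gamma_p(t),\tau)+\sigma(p,t).
$$
So the set of $t$ for which $\sigma(p,t)\to0$ is closed under products, and it must be all of $(0,1]$. Moreover $\sigma(p,t)\le1+Ct^{-\beta}$. Dominated convergence, applied along any sequence of points tending to $p_*$, shows that $\int_0^1\sigma(p,t)\,dt\to0$. Lemmas~\ref{le:karamata} and \ref{le:Q} now give $Q(X)=0$.

For small $\delta$ we then have $r(N_X(p))\le r(p)/2$ on $B_\delta$. Hence the sequence is well defined, stays in $B_\delta$ and tends to $p_*$. The convergence is superlinear because $Q(X)=0$. This proves i). Item ii) follows from \eqref{eq:Nq} and the two inequalities in \eqref{eq:twosided}, since $t^{-\beta}$ is integrable.
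\end{proof}

The next corollary lists conditions that imply both \eqref{eq:tempered} and \eqref{eq:slow}. Case c) is the theorem of \cite{FFY}.

\begin{corollary}\label{co:suff}
Each of the following conditions implies $Q(X)=0$ and the conclusions of Theorem~\ref{th:main}:
\begin{itemize}
\item[a)] $X$ is admissible and $\sup_{1/2\le t\le1}\|K(p,t)-I\|\to0$ as $p\to p_*$;
\item[b)] $X$ is admissible, $C^2$ on $\Omega\setminus\{p_*\}$, and $\|\nabla X(p)^{-1}(\nabla_\nu\nabla X)(p)\|\to0$ as $p\to p_*$;
\item[c)] $X$ is differentiable at $p_*$, and $\nabla X$ is continuous and nonsingular at $p_*$.
\end{itemize}
In case c), $d(N_X(p),p_*)=O\big(\omega(r(p))\,r(p)\big)$.
\end{corollary}
\begin{proof}
Case a) follows from Lemma~\ref{le:doubling} and Theorem~\ref{th:main}. We reduce the other cases to a).

In case b), differentiation gives $\partial_tK(p,t)=K(p,t)U(t)$, where
$$
U(t)=t^{-1}P_{p,t}\big[(\nabla X)^{-1}\nabla_\nu\nabla X\big](\gamma_p(t))\,P_{p,t}^{-1}.
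$$
Given $\varepsilon>0$, we have $\|U(t)\|\le\varepsilon/t$ for $p$ near $p_*$. Since $K(p,1)=I$, Gronwall's inequality gives $\|K(p,t)-I\|\le t^{-\varepsilon}-1$.

In case c), the Neumann series shows that the operator $A(p)$ in \eqref{eq:omega} is nonsingular near $p_*$, with $\|A(p)^{-1}\|\le2\|\nabla X(p_*)^{-1}\|$. By \eqref{eq:transport}, $P_{p,0}^{-1}K(p,t)P_{p,0}=A(p)^{-1}A(\gamma_p(t))$. Hence
$$
\|K(p,t)-I\|\le4\|\nabla X(p_*)^{-1}\|\,\omega(r(p)),\qquad t\in(0,1].
$$
This gives a), and the rate follows from \eqref{eq:twosided} and \eqref{eq:Nq}.
\end{proof}

\begin{example}
Let $Z$ be a smooth field with $Z(p_*)=0$ and $\nabla Z(p_*)$ nonsingular, and let $X=(\log(1/r))^\kappa Z$ with $\kappa\in\R$. Then
$$
P_{p,0}^{-1}\nabla X(p)P_{p,0}=(\log(1/r(p)))^\kappa\,\big(\nabla Z(p_*)+o(1)\big),
$$
so a) holds. For $\kappa<0$ the field is $C^1$ and $\nabla X(p_*)=0$. For $\kappa>0$ it is not Lipschitz near $p_*$. In both cases it lies outside the a priori theorems of \cite{FFY,BFF,OF,DL,WS}. Condition a) also holds for the gradient of $x_1x_2\log|x|$ on $\R^2$, a function with bounded Laplacian. Its Hessian is $\log|x|$ times a fixed nonsingular matrix, plus a bounded term.
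\end{example}

\begin{remark}
The proof of Theorem~\ref{th:main} differentiates $X$ only along radial geodesics. It remains valid for a nonsmooth continuous field if $\nabla X(p)$ is replaced by nonsingular operators $V(p)$ with the following property: along each $\gamma_p$, the field $X$ is locally absolutely continuous on $(0,1]$, with covariant derivative $V\gamma_p'$ almost everywhere. Also, $Q(X)$ does not change if $\exp$ is replaced by a smooth retraction $R$, because $d(R_pv,\exp_pv)=O(\|v\|^2)$ near $p_*$.
\end{remark}

\section{Necessity of the nonsingularity assumption}

We now show that the degeneracy permitted by Theorem~\ref{th:main} is incompatible with H\"older continuity of the derivative. The argument applies to inexact steps too, so we use the following condition, in which $\eta\ge0$ and $0\le\theta<1$.
\begin{itemize}
\item[$(S_{\eta,\theta})$] For every $p\ne p_*$ near $p_*$ there is $v\in T_p\m$ such that
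$$
\|X(p)+\nabla X(p)v\|\le\eta\|X(p)\|,\qquad\|v+\nu(p)\|\le\theta\,r(p).
$$
\end{itemize}
Here $\nabla X(p)$ may be singular, and $v$ need not depend continuously on $p$. Put
$$
m(\delta):=\inf\{\|X(p)\|:r(p)=\delta\}.
$$

In the direction $-v$, the distance to $p_*$ grows at a relative rate of at least $1-\theta$, while $\|X\|$ grows at a relative rate of at most $1+\eta$. This limits how fast $X$ can vanish. As there may be no flow to follow, we use Lemma~\ref{le:ekeland}.

\begin{lemma}\label{le:growth}
Assume $(S_{\eta,\theta})$ and let $\mu>(1+\eta)/(1-\theta)$. For all sufficiently small $\delta>0$,
$$
\|X(p)\|\ge m(\delta)\,(r(p)/\delta)^\mu,\qquad p\in B'_\delta.
$$
\end{lemma}
\begin{proof}
Choose $\theta'\in(\theta,1)$ with $\mu(1-\theta')>1+\eta$. We work in normal coordinates. Take $\delta$ so small that, for $0<|x|\le\delta$, the vector $v$ of $(S_{\eta,\theta})$ exists and satisfies $|v+x|\le\theta'|x|$. Fix $x_0$ with $0<|x_0|<\delta$, and fix $\kappa>\|X(x_0)\|/|x_0|^\mu$. The set
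$$
G:=\{x:\ |x_0|\le|x|\le\delta,\ \|X(x)\|\le\kappa|x|^\mu\}
$$
is closed and contains $x_0$. By Lemma~\ref{le:ekeland} there is $x\in G$ such that
\begin{equation}\label{eq:ek}
|x'|\le|x|+\tfrac14(1-\theta')|x'-x|,\qquad x'\in G.
\end{equation}

Suppose that $|x|<\delta$. Let $v$ be the vector associated with $x$, and put $x_\tau=x-\tau v=(1+\tau)x-\tau(v+x)$ for $\tau>0$. Then
\begin{equation}\label{eq:out}
|x_\tau|\ge(1+(1-\theta')\tau)|x|,\qquad|x_\tau-x|\le2\tau|x|.
\end{equation}
Parallel transport along $\tau\mapsto x_\tau$ is isometric, so
$$
\|X(x_\tau)\|\le\|X(x)\|+\tau\|\nabla X(x)v\|+o(\tau)\le\kappa|x|^\mu\big(1+(1+\eta)\tau\big)+o(\tau).
$$
On the other hand, \eqref{eq:out} and Bernoulli's inequality give $\kappa|x_\tau|^\mu\ge\kappa|x|^\mu(1+\mu(1-\theta')\tau)$. Hence $x_\tau\in G$ for small $\tau$. But then \eqref{eq:out} contradicts \eqref{eq:ek}.

Therefore $|x|=\delta$, and $m(\delta)\le\kappa\delta^\mu$. Letting $\kappa$ decrease to $\|X(x_0)\|/|x_0|^\mu$ finishes the proof.
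\end{proof}

A first consequence extends the classical factor $1-1/\ell$ at a scalar root of multiplicity $\ell$ to a lower bound in every finite dimension.

\begin{corollary}
Let $\dim\m<\infty$ and let $p_*$ be an isolated singularity. If
$$
\ell:=\limsup_{p\to p_*}\frac{\log\|X(p)\|}{\log r(p)}\in(1,+\infty],
$$
then $Q(X)\ge1-1/\ell$.
\end{corollary}
\begin{proof}
We may assume $Q(X)<1$. By Lemma~\ref{le:Q}, $(S_{0,\theta})$ holds with $v=s(p)$ for every $\theta\in(Q(X),1)$. Small spheres are compact, so $m(\delta)>0$. Lemma~\ref{le:growth} gives $\ell\le1/(1-\theta)$, and we let $\theta$ decrease to $Q(X)$.
\end{proof}

In infinite dimension, a Fredholm assumption replaces the compactness of spheres. Recall that an operator is \emph{Fredholm of index zero} if its kernel has finite dimension and its range is closed, with codimension equal to that dimension. Every operator on a finite-dimensional space has this property.

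\begin{lemma}\label{le:sphere}
Let $X$ be differentiable on $\Omega$, with $\nabla X$ continuous at $p_*$ and $\nabla X(p_*)$ Fredholm of index zero. If $p_*$ is an isolated singularity, then $m(\delta)>0$ for all small $\delta>0$.
\end{lemma}
\begin{proof}
Let $A_*=\nabla X(p_*)$, and let $\Pi$ be the orthogonal projection onto its kernel. Since the range is closed, there is $c$ with $|v|\le c(|A_*v|+|\Pi v|)$ for all $v\in H$. By \eqref{eq:chart} and \eqref{eq:omega}, $X'(x)\to A_*$ in operator norm as $x\to0$. The mean value inequality therefore gives, on a small ball,
$$
|x-x'|\le2c\big(|X(x)-X(x')|+|\Pi(x-x')|\big).
$$
Suppose that $|x_k|=\delta$ and $X(x_k)\to0$. As $\Pi$ has finite rank, $\Pi x_k$ converges along a subsequence. That subsequence of $(x_k)$ is then Cauchy, and its limit is a singularity at distance $\delta$ from $p_*$. This is impossible for small $\delta$.
\end{proof}

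We come to the converse. The H\"older bound is needed only along one sequence of radii.

\begin{theorem}\label{th:gap}
Let $X$ be differentiable on $\Omega$. If $\dim\m=\infty$, assume that $\nabla X(p_*)$ is Fredholm of index zero. Suppose that, for some $\alpha>0$,
\begin{equation}\label{eq:holder}
\liminf_{\tau\to0}\ \omega(\tau)/\tau^\alpha<+\infty.
\end{equation}
Then the following statements are equivalent:
\begin{itemize}
\item[i)] $\nabla X(p_*)$ is nonsingular;
\item[ii)] $Q(X)=0$;
\item[iii)] $Q(X)<\alpha/(1+\alpha)$;
\item[iv)] $p_*$ is an isolated singularity, and $(S_{\eta,\theta})$ holds for some $\eta,\theta$ with $1+\eta<(1+\alpha)(1-\theta)$.
\end{itemize}
\end{theorem}
\begin{proof}
Since $\omega$ is nondecreasing, \eqref{eq:holder} implies that $\nabla X$ is continuous at $p_*$. So i) implies ii) by Corollary~\ref{co:suff}, and ii) clearly implies iii).

Assume iii), and choose $\theta$ strictly between $Q(X)$ and $\alpha/(1+\alpha)$. By Lemma~\ref{le:Q}, $q(p)\le\theta$ near $p_*$. This is $(S_{0,\theta})$ with $v=s(p)$. A singularity $p\ne p_*$ would have $q(p)=1$, so $p_*$ is isolated. Thus iv) holds.

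Assume iv), and choose $\mu$ with $(1+\eta)/(1-\theta)<\mu<1+\alpha$. By Lemmas~\ref{le:growth} and \ref{le:sphere}, there is $c>0$ with $\|X(p)\|\ge c\,r(p)^\mu$ near $p_*$. Suppose that $\nabla X(p_*)w=0$ for a unit vector $w$. For $p=\exp_{p_*}(\tau w)$ with $\tau>0$ small,
$$
P_{p,0}^{-1}X(p)=\tau\int_0^1A(\gamma_p(t))w\,dt=\tau\int_0^1\big[A(\gamma_p(t))-\nabla X(p_*)\big]w\,dt .
$$
Hence $c\tau^\mu\le\tau\omega(\tau)$, so $\omega(\tau)/\tau^\alpha\to+\infty$. This contradicts \eqref{eq:holder}. Therefore $\nabla X(p_*)$ is injective and, having index zero, nonsingular.
\end{proof}

For a $C^2$ field in finite dimension we may take $\alpha=1$. Then either $\nabla X(p_*)$ is nonsingular and $d(N_X(p),p_*)=O(r(p)^2)$, or $Q(X)\ge1/2$.

The next three examples show that Theorem~\ref{th:gap} is sharp on every finite-dimensional manifold.

\begin{example}[the constant]
Let $X=r^\alpha\nu$. Then $\nabla X(p_*)=0$ and $\omega(\tau)=O(\tau^\alpha)$. Lemma~\ref{le:radial} with $\varphi(\tau)=\tau^{1+\alpha}$ gives $Q(X)=\alpha/(1+\alpha)$.
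\end{example}

\begin{example}[the class of moduli]
Let $\bar\omega$ be positive and nondecreasing on $(0,1]$, with $\bar\omega(\tau)\to0$ as $\tau\to0$, and suppose that it violates \eqref{eq:holder} for every $\alpha>0$. We construct a $C^1$ field with $\omega\le\bar\omega$ near $0$, $\nabla X(p_*)=0$ and $Q(X)=0$.

The function $h(t)=-\log\bar\omega(e^{-t})$ on $[0,\infty)$ is nondecreasing, and $h(t)=o(t)$ at infinity. Its least concave majorant $\hat h$ has the same two properties. Thus $g(t)=\int_t^{t+1}\hat h$ is $C^1$ for $t>0$, with $g\ge h$, $g'\ge0$ and $g'(t)\to0$. Put
$$
L(\tau)=\tfrac12e^{-g(\log(1/\tau))},\qquad X=L(r)\nu.
$$
Then $L\le\bar\omega/2$, and $\tau L'(\tau)/L(\tau)$ is nonnegative and tends to $0$. It follows that $\|\nabla X(p)\|\le(1+o(1))L(r(p))\le\bar\omega(r(p))$ near $p_*$. So $X$ is $C^1$ and $\nabla X(p_*)=0$. By Lemma~\ref{le:radial}, $q=rL'/(L+rL')\to0$.
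\end{example}

\begin{example}[uniformity]\label{ex:flat}
We construct a $C^\infty$ field, with all derivatives zero at $p_*$, that satisfies conclusion i) of Theorem~\ref{th:main}. We prescribe a scalar Newton map and integrate; such maps are studied in \cite{BH}.

Let $\psi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. For $j\ge2$ let $\lambda_j=2^{-j^2}$, and define
$$
T(\tau)=\lambda_j\,\psi\big((\tau-\lambda_j)/\lambda_j^2\big)\,\psi(4-2\tau/\lambda_j),\qquad\tau\in(\lambda_j,2\lambda_j).
$$
Set $T=0$ outside these disjoint intervals, and put
$$
\varphi(\tau)=\exp\Big(-\int_\tau^1\frac{dt}{t-T(t)}\Big),\qquad X=\varphi(r)\nu/r .
$$
By Lemma~\ref{le:radial}, $r(N_X(p))=T(r(p))<r(p)$, so all small balls are invariant. If a Newton sequence never reaches $p_*$, then each $r(p_k)$ lies in some interval $(\lambda_{j_k},2\lambda_{j_k})$. Since $r(p_{k+1})\le\lambda_{j_k}$, the indices $j_k$ increase strictly. Hence
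$$
r(p_{k+1})/r(p_k)\le2\lambda_{j_k+1}/\lambda_{j_k}=4^{-j_k}\to0.
$$

It remains to check smoothness at $p_*$. On $[\lambda_i+\lambda_i^2,3\lambda_i/2]$ we have $T=\lambda_i$, and the integral of $1/(t-T(t))$ over this interval is $\log(1/(2\lambda_i))$. So, for $\tau\in[\lambda_j,\lambda_{j-1}]$,
$$
\varphi(\tau)\le\prod_{i=2}^{j-1}2\lambda_i=2^{-j^3/3+O(j^2)}.
$$
On the same interval $\tau-T(\tau)\ge\lambda_j^2/2$, so each fixed derivative of $1/(\tau-T(\tau))$ is bounded by $2^{O(j^2)}$. Since $\varphi'=\varphi/(\tau-T)$, every derivative of $\varphi$ is $O(\tau^N)$ for every $N$. Thus $X$ is smooth, and all its derivatives vanish at $p_*$.
\end{example}

An analytic function of one variable cannot behave as in Example~\ref{ex:flat}, because the convergence to a root of multiplicity $\ell\ge2$ is linear with ratio $1-1/\ell$. In higher dimension even a polynomial field can have fast convergence from all points near a degenerate singularity. In the construction below, the regular equations force every iterate after the starting point onto the surface swept out by the tangent lines of the curve $(y,y^2,y^3,y^4)$. The degenerate equation is adapted to that surface.

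\begin{theorem}\label{th:poly}
Let $n\ge4$, and write the points of the Euclidean space $\R^n$ as $p=(y,x_2,x_3,x_4,z)$ with $z\in\R^{n-4}$. Put
$$
u_j=y^j-x_j\quad(j=2,3,4),\qquad a=u_2^3,\qquad b=3u_2u_4-2u_3^2,
$$
$$
S=(3b-2a)^2+(a-b)^2+u_4^4+\|z\|^2,\qquad X=(y^{15}+yS,\ u_2,\ u_3,\ u_4,\ z).
$$
Then $X(0)=0$, $\nabla X(0)$ is singular, and $\nabla X(p)$ is nonsingular for every $p\ne0$. There are $\delta,C>0$ such that every Newton sequence with $\|p_0\|<\delta$ converges to $0$ and satisfies
$$
\|p_k\|\le16\|p_0\|\quad(k\ge0),\qquad\|p_{k+1}\|\le C\|p_k\|^2\quad(k\ge2).
$$
\end{theorem}
\begin{proof}
The map $p\mapsto(y,u,z)$ is a diffeomorphism of $\R^n$ with Jacobian determinant $-1$, and $S$ depends only on $(u,z)$. Hence $\det\nabla X=-(15y^{14}+S)$. If $S=0$, then $a=b=u_4=0$ and $z=0$, which forces $u=0$. So the determinant vanishes exactly at the origin.

\emph{One Newton step.} Let $E=\sum_ju_j\partial_{u_j}+z\cdot\partial_z$, and put $c=3b-2a$ and $h=a-b$. From $Ea=3a$ and $Eb=2b$ we get $Ec=-6h$ and $Eh=c+5h$. Therefore
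\begin{equation}\label{eq:ES}
ES=10h(h-c)+4u_4^4+2\|z\|^2,\qquad|ES|\le15S.
\end{equation}
Let $p\ne0$, $p^+=N_X(p)$ and $\Delta=y^+-y$. The last $n-1$ Newton equations say that the differentials of $u$ and $z$, evaluated on the step, equal $-u$ and $-z$. This means
\begin{equation}\label{eq:xplus}
x_j^+=y^j+jy^{j-1}\Delta,\qquad z^+=0.
\end{equation}
The first Newton equation then reads $(15y^{14}+S)\Delta-y\,ES=-y^{15}-yS$, so
\begin{equation}\label{eq:yplus}
y^+=y\,\frac{14y^{14}+ES}{15y^{14}+S}.
\end{equation}
By \eqref{eq:ES}, $|y^+|\le15|y|$, and so $|\Delta|\le16|y|$. For $|y|\le1$, \eqref{eq:xplus} gives
\begin{equation}\label{eq:pplus}
\|p^+\|\le|y^+|+90y^2 .
\end{equation}
In particular, $y=0$ implies $p^+=0$.

At the new point, \eqref{eq:xplus} gives
$$
u_2^+=\Delta^2,\qquad u_3^+=\Delta^2(3y+\Delta),\qquad u_4^+=\Delta^2(6y^2+4y\Delta+\Delta^2).
$$
Consequently
$$
b^+=\Delta^4\big[3(6y^2+4y\Delta+\Delta^2)-2(3y+\Delta)^2\big]=\Delta^6=a^+ .
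$$
Thus $h^+=0$ and $c^+=\Delta^6$.

\emph{Convergence.} Let $y_k$ be the first coordinate of $p_k$. Consider $k\ge1$ with $y_k\ne0$, so that all earlier $y_i$ are nonzero too. Put
$$
\Delta_k=y_k-y_{k-1},\qquad m_k=\max\{|y_{k-1}|,|y_k|\},\qquad w_k=u_4(p_k).
$$
Then $w_k=\Delta_k^2(3y_{k-1}^2+2y_{k-1}y_k+y_k^2)$, so $|w_k|\le24m_k^4$. At $p_k$ we have $h=0$, $c=\Delta_k^6$ and $z=0$. Hence \eqref{eq:ES} and \eqref{eq:yplus} give
\begin{equation}\label{eq:ratio}
\frac{y_{k+1}}{y_k}=\frac{14y_k^{14}+4w_k^4}{15y_k^{14}+\Delta_k^{12}+w_k^4}.
\end{equation}
Suppose that $m_k\le1$. One of $|y_k|$ and $|\Delta_k|$ is at least $m_k/2$, so the denominator is at least $(m_k/2)^{14}$. It follows that
$$
0\le y_{k+1}/y_k\le14/15+C_1m_k^2,\qquad C_1=2^{16}\cdot24^4.
$$
Choose $\delta$ with $C_1(15\delta)^2\le1/60$ and $90\cdot225\,\delta\le1$, and let $\|p_0\|<\delta$. Since $m_1\le15|y_0|$, induction gives
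\begin{equation}\label{eq:lin}
|y_{k+1}|\le\tfrac{19}{20}|y_k|,\qquad|y_k|\le15|y_0|,\qquad k\ge1.
\end{equation}
These inequalities are trivial once some $y_k$ vanishes. By \eqref{eq:pplus}, $p_k\to0$ and $\|p_k\|\le16\|p_0\|\le1$.

\emph{The quadratic rate.} Let $k\ge2$. If $y_k=0$, then $p_{k+1}=0$. Otherwise \eqref{eq:lin} gives $m_k=|y_{k-1}|$ and $|\Delta_k|\ge m_k/20$. Keeping only $\Delta_k^{12}$ in the denominator of \eqref{eq:ratio}, we obtain
$$
|y_{k+1}|\le C_2m_k^2|y_k|,\qquad C_2=20^{12}(14+4\cdot24^4).
$$
Moreover, $m_k^2\le400\Delta_k^2=400\,u_2(p_k)\le800\|p_k\|$. Together with \eqref{eq:pplus}, this yields
$$
\|p_{k+1}\|\le(800C_2+90)\|p_k\|^2.\qedhere
$$
\end{proof}

By Theorem~\ref{th:gap}, this field has $Q(X)\ge1/2$. So every neighborhood of the origin contains points at which the Newton step is slow, but a Newton sequence can meet them only in its first two iterations.

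\section{Final remarks}

Neither continuity nor nonsingularity of $\nabla X$ at $p_*$ is needed for the superlinear convergence of Newton's method. For tempered fields, the exact condition for uniform superlinear convergence is \eqref{eq:slow}. In finite dimension, a modulus of continuity makes nonsingularity necessary for it precisely when that modulus satisfies \eqref{eq:holder} for some $\alpha>0$.

Two questions are not settled here. We have no criterion comparable to \eqref{eq:slow} for fields that are not tempered. We also do not know whether the behavior in Theorem~\ref{th:poly} can occur for analytic fields in dimensions two and three, or for gradients of convex analytic functions.

\end{document}
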